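# Asynchronous Federated Global Optimization in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Staleness is usually treated as an error that asynchronous training has to tolerate. We prove that it can turn FedAsync into a polynomial-time global optimizer. The result holds for smooth objectives whose gradient step preserves a cone order, with non-IID data and stochastic local updates. This family includes the smooth submodular functions, which can have exponentially many spurious local minima. The update rule is unchanged; the first tasks start from two opposite corners of the domain, and the staleness is large and nearly constant. We also prove that large staleness is necessary. On explicit instances, FedAsync needs $O(\log d)$ updates, whereas SGD, FedAvg and annealed Langevin dynamics need $\exp(\Omega(\sqrt d))$, even with restarts.

## 1 Introduction

Federated learning fits one model to data that remain on many devices [2]. To avoid waiting for slow devices, Xie, Koyejo and Gupta [1] introduced FedAsync, in which the server averages each arriving local model into its own. Their stated goal was near-linear convergence to a global optimum for a restricted family of non-convex problems. Their theorem bounds the norm of the gradient.

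Later work obtained much sharper guarantees for asynchronous training [3, 4, 5], including optimal time complexity [6]. For non-convex objectives, these results also concern stationary points. The polynomial global guarantees that we know of in this literature use conditions, such as the Polyak–Łojasiewicz inequality, that exclude spurious minima. Noise can carry an algorithm out of a spurious minimum, but in general only after exponential time [7, 8].

Most asynchronous methods apply stale *gradients*. FedAsync averages stale *models*, and this makes a difference. When the staleness is close to a large constant $K$, the last $K$ global models behave like a ring of coupled replicas. Different arcs of the ring can occupy different minima, and the better minimum expands.

We turn this observation into a complexity bound. The key ideas are (i) to construct a barrier for the iterates by minimizing an energy over paths, which forces the barrier through a nearly optimal point, and (ii) to give the barrier a period slightly different from that of the ring, so that this point can be placed at any late epoch.

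Several ingredients come from other fields. Long delays are known to act like a spatial dimension [9], and fronts are known to favor the lower well of a potential [10, 11]. Rings of coupled minimizers were proposed as a heuristic in [12]. The closest mathematical results are the threshold saturation theorems for spatially coupled codes [13, 14], which characterize the fixed points of coupled monotone recursions through a potential. Our barrier adapts variational subsolutions and the sliding method from elliptic equations [15, 16].

Submodular functions can already be minimized by specialized algorithms based on convex extensions [17, 18, 19]. Our method uses no such extension. It also applies to orders that are not lattices, such as the semidefinite order, for which we know of no earlier polynomial guarantee even on a single machine.

Our contributions are as follows:

- We prove an explicit global guarantee for FedAsync on objectives with an order-preserving gradient step. The number of rounds of $K$ updates is independent of the dimension.
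- We deduce that FedAsync minimizes every smooth submodular function on a box. It also minimizes submodular set functions exactly, in pseudo-polynomial time.
- We prove an exponential separation from SGD, FedAvg and Langevin dynamics.
- We prove that the staleness must grow polynomially with the inverse accuracy.

**Table 1: Notation.**

| Notation | Description |
|---|---|
| $n$, $d$ | Number of devices, dimension of the model |
| $x_t$ | Global model in epoch $t$ |
| $\alpha$, $\gamma$, $\rho$, $H$ | Mixing weight, learning rate, regularization weight, local iterations |
| $\eta$ | Effective step of one task |
| $[K,K+J]$ | Range of the staleness $t-\tau$ |
| $\preceq$, $\pm e$ | Order on models, corners of the domain |
| $\lVert\cdot\rVert$, $\lVert\cdot\rVert_e$ | Euclidean norm, order norm |

## 2 Problem formulation

Device $i\in[n]$ has a data distribution $\mathcal D^i$ and a differentiable loss $F_i:\mathbb R^d\to\mathbb R$. It computes gradient estimates $g(x;z)$ with $\mathbb E_{z\sim\mathcal D^i}\,g(x;z)=\nabla F_i(x)$. The objective is $F=\frac1n\sum_iF_i$. The distributions may all differ.

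Let $\mathcal C\subset\mathbb R^d$ be a closed convex cone such that $\langle u,w\rangle\ge0$ for all $u,w\in\mathcal C$. Write $x\preceq y$ if $y-x\in\mathcal C$. Fix an interior point $e$ of $\mathcal C$, and define

$$\|x\|_e=\min\{r\ge0:-re\preceq x\preceq re\},\qquad B_r=\{x:\|x\|_e\le r\},\qquad D=\|e\|.$$

The goal is to approach $F^*=\min_{B_1}F$.

The main example is the coordinatewise order with $e=(1,\dots,1)$. Then $\|\cdot\|_e$ is the maximum norm, $B_1=[-1,1]^d$ and $D^2=d$. The semidefinite and second-order cones are further examples.

## 3 Methodology

We use the updates of [1] with a constant mixing weight. Only the initialization is new.

> **Algorithm 1: FedAsync with a two-corner start**
>
> **Server.** Set $x_t=-e$ for $-K-J<t\le-K/2$, and $x_t=e$ for $-K/2<t\le0$. In epoch $t=1,2,\dots$, receive $(x_{new},\tau)$ and set
> $$x_t=(1-\alpha)x_{t-1}+\alpha x_{new}.$$
>
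> **Worker**, on a uniformly random device $i$. Receive $x_\tau$ and set $x_{\tau,0}=x_\tau$. For $h=1,\dots,H$, draw $z_h\sim\mathcal D^i$ and set
> $$x_{\tau,h}=x_{\tau,h-1}-\gamma\big(g(x_{\tau,h-1};z_h)+\rho(x_{\tau,h-1}-x_\tau)\big).$$
> Return $(x_{\tau,H},\tau)$.

Each task draws its device and samples independently. The time stamps $\tau=\tau(t)$ are fixed in advance and are arbitrary subject to $K\le t-\tau\le K+J$. We assume $0\le\gamma\rho\le1$. The local parameters enter the analysis only through

$$\eta=\gamma\sum_{h=0}^{H-1}(1-\gamma\rho)^h .$$

**Remark 1.** With $K$ equally fast workers, $J=0$. The same holds if the coordinator of [1] releases results in order of dispatch, in which case the running times may depend on the devices. Alternatively, a first-in-first-out queue of length $K$ turns any staleness in $[0,J]$ into staleness in $[K,K+J]$.

**Remark 2.** The algorithm never evaluates the loss or compares two models. It uses the order only through the initial points $\pm e$.

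## 4 Convergence analysis

We first define the family of objectives. The name comes from the theory of monotone dynamical systems.

**Definition 1 (Cooperativity).** $F$ is *$L$-cooperative* on a set $B$ if, for all $x\preceq y$ in $B$,
$$x-\nabla F(x)/L\ \preceq\ y-\nabla F(y)/L.$$

**Definition 2 (Submodularity).** $F$ is *submodular* on a box if $F(x\vee y)+F(x\wedge y)\le F(x)+F(y)$, where $\vee$ and $\wedge$ are the coordinatewise maximum and minimum. For differentiable $F$, this says that $\partial_kF$ is nonincreasing in $x_l$ for all $l\ne k$.

**Assumption 1.** There are $L>0$ and $\beta\in(0,1]$ such that the following hold on $B_{1+\beta}$.

1. $\|g(x;z)\|_e\le L$ and $\|\nabla F_i(x)-\nabla F_i(y)\|_e\le L\|x-y\|_e$.
2. $F$ is $L$-cooperative.
3. $\nabla F(e)\succeq\beta Le$ and $\nabla F(-e)\preceq-\beta Le$.

Items 2 and 3 concern only the average loss. Item 3 says that descent points inward at the two corners.

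For the coordinatewise order, given item 1, item 2 is equivalent to submodularity. It therefore covers graph-regularized losses $\sum_k\ell_k(x_k)+\sum_{k,l}c_{kl}(x_k-x_l)$ with convex $c_{kl}$ and arbitrary smooth $\ell_k$. For the semidefinite order, item 2 holds for

$$F(X)=\tfrac c2\|X\|^2-\langle C,X\rangle-\tfrac12\sum_j\operatorname{tr}(A_jXA_jX)-\sum_jc_j(z_j^\top Xz_j),$$

with symmetric $A_j$, convex $c_j$ and $L\ge c$.

Put $m=2d$ for the coordinatewise order and $m=5^d$ for any other order. All proofs are in the appendix.

**Theorem 1.** *Let Assumption 1 hold, and let $\epsilon\in(0,\beta]$ and $\alpha\in(0,\frac12]$. Take*

$$\eta=\frac1L\Big(\frac{\epsilon}{24}\Big)^2,\qquad K\ge\frac{300}{\alpha\epsilon^2},\qquad J\le\frac{\epsilon^2}{1200\,\alpha},\qquad T_0=\frac{2400\,\alpha K^2}{\epsilon^2}.$$

*There are points $y^-,y^+\in B_1$, independent of the run, such that*

$$F(y^\pm)\le F^*+3\epsilon LD^2$$

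*and, for every $T$, with probability at least $1-mT\exp(-2/\alpha)$,*

$$y^--\epsilon e\ \preceq\ x_t\ \preceq\ y^++\epsilon e\qquad\text{for all }T_0\le t\le T.$$

*If every gradient estimate equals $\nabla F$, this holds surely.*

For failure probability $\delta$ at time $\lceil T_0\rceil$, it suffices to take

$$\frac1\alpha=O\Big(\log\frac{2m}{\delta\epsilon}+\frac J{\epsilon^2}\Big),\qquad K=O\Big(\frac1{\alpha\epsilon^2}\Big),\qquad \frac{T_0}K=O(\epsilon^{-4}).$$

The number of epochs is thus logarithmic in $d$ for the coordinatewise order and linear in $d$ in general.

Theorem 1 traps the iterates between two nearly optimal points. If $F$ has distant global minimizers, there can be poor points between them. A small random linear penalty breaks such ties, in the spirit of the isolation lemma [20].

**Corollary 1 (Global optimality).** *Let Assumption 1 hold and let $\theta\in(0,\beta/2]$. Draw one $\lambda$ uniformly from $[0,\theta L]$ and add $\lambda\langle e,x\rangle$ to every local loss. Use the parameters of Theorem 1 with $(L,\epsilon)$ replaced by $(2L,\theta^3)$. Then for every $T\ge T_0$ and $\delta>0$, with probability at least $1-\delta-mT\exp(-2/\alpha)$,*

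$$F(x_T)\le F^*+20\,\theta LD^2/\delta .$$

No penalty is needed when the minimizer is well separated.

**Corollary 2 (Linear convergence).** *In Theorem 1, suppose that $F(x)\ge F^*+\frac\mu2\|x-x^*\|^2$ on $B_1$, where $\mu>0$. On the event of that theorem,*

$$\|x_t-x^*\|\le r:=3D\big(\epsilon+\sqrt{6\epsilon L/\mu}\big)\qquad(T_0\le t\le T).$$

*Suppose also that $H=1$, that every estimate equals $\nabla F$, and that the Euclidean ball of radius $r$ about $x^*$ lies in $B_1$, with $F$ being $\mu$-strongly convex on it. Then for all $t\ge T_0$,*

$$\|x_t-x^*\|\le r\exp\Big(-\frac{\eta\mu\,(t-T_0-2K)}{4K}\Big).$$

For submodular problems, a change of variables supplies item 3 of Assumption 1. Let $\sigma(u)=\sin(\pi u)$ for $|u|\le\frac12$, and $\sigma(u)=\operatorname{sign}u$ otherwise. Given losses $\Phi_i$ on $[0,1]^d$ and a constant $\Lambda>0$, put

$$p(x)_k=\frac{1+\sigma(x_k)}2,\qquad F_i(x)=\Phi_i(p(x))+\Lambda\sum_k\big(|x_k|-\tfrac12\big)_+^2. \tag{1}$$

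**Corollary 3 (Submodular minimization).**

*(a) Suppose that $\Phi=\frac1n\sum_i\Phi_i$ is submodular. Suppose that, in the maximum norm, each $\nabla\Phi_i$ is $\Lambda$-Lipschitz and has unbiased estimates bounded by $\Lambda$. Then (1) satisfies Assumption 1 with $L=10\Lambda$ and $\beta=\frac1{10}$, and $\Phi(p(x))-\min\Phi\le F(x)-F^*$.*

*(b) Let $f_i:2^{[d]}\to[-M,M]$, with $M\ge1$, have an integer-valued submodular average $f$. Apply (1) to the multilinear extensions of $f_i(S)+|S|/(2d)$, with $\Lambda=4Md$, and take $\epsilon=1/(1000Md^3)$. On the event of Theorem 1, the set $\{k:(x_t)_k>0\}$ minimizes $f$ for all $T_0\le t\le T$.*

## 5 Comparison with the baselines

We compare the algorithms through lower bounds on explicit instances.

### 5.1 Instances

For $x\in\mathbb R^q$, let

$$\Gamma_q(x)=\frac12\|x\|^2-4q\Big(\frac1q\sum_{k=1}^q\sigma(x_k)-\frac34\Big)_+^2 .$$

This function has a local minimum of value $0$ at the origin. Its value at $(\frac12,\dots,\frac12)$ is $-q/8$.

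For $d=q^2$, split $x$ into blocks $x^1,\dots,x^q\in\mathbb R^q$. For signs $s\in\{\pm1\}^q$, define $F^s(x)=\sum_j\Gamma_q(s_jx^j)$. Every device has loss $F^s$ and exact gradients.

### 5.2 Baselines

A *single-start run* begins at a model $z_0$ and produces

$$z_t=\sum_{j<t}a_{tj}\big(z_j-\gamma_{tj}(\nabla F(z_j)+b)\big)+w_t .$$

Here $(a_{tj})_j$ are convex weights, $\gamma_{tj}\in[0,1]$ and $\|b\|_\infty\le\frac1{32}$. The coordinates of all the noise vectors $w_t$ are independent and symmetric. The start, the parameters and the noise laws are chosen in advance, independently of $s$.

This covers SGD, FedAvg and FedAsync from a single initial model. It also covers Langevin dynamics with any preset cooling schedule. The vector $b$ allows the baselines a small linear penalty, as in Corollary 1.

### 5.3 Results

**Theorem 2.** *Every $F^s$ satisfies Assumption 1 for the coordinatewise order, with $L=100$ and $\beta=\frac1{100}$. Hence FedAsync, run as in Corollary 1 with $J=0$, reaches error below $d/32$ in $O(\log d)$ epochs with probability at least $0.9$.*

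*For uniformly random $s$, consider any preset collection of single-start runs with $T$ models in total. The probability that some model has error below $d/32$ is at most $T(1+\sqrt d)\exp(-\sqrt d/128)$.*

The next result shows that a good initialization is not enough without staleness.

**Theorem 3.** *Let $d=H=1$, $J=0$, $K\ge1$, $\alpha\in(0,\frac12]$ and $\gamma\in(0,1]$. Fix any initial models $x_{1-K},\dots,x_0\in[-1,1]$, and put $\kappa=10^{-5}(1+\alpha K)^{-2}$. Both functions $F(x)=\kappa\Gamma_1(\pm x)$ satisfy Assumption 1 with $L=1$ and $\beta=\kappa$. On at least one of them, FedAsync with exact gradients has $F(x_t)\ge F^*+\kappa/8$ for all large $t$.*

### 5.4 Discussion

The product $\alpha K$ governs the attainable accuracy. Theorem 1 uses $\alpha K=O(\epsilon^{-2})$, and Theorem 3 requires $\alpha K=\Omega(\epsilon^{-1/2})$. The weight $\alpha$ by itself controls the sampling noise, which agrees with the role proposed for it in [1].

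The exponents and constants are large. Up to logarithms, Corollary 1 takes $\theta^{-18}$ epochs for the coordinatewise order with $J=0$. We do not claim to improve on the running times of specialized submodular solvers. The guarantee also requires known corners and a narrow staleness window, so it does not cover the uniformly distributed staleness simulated in [1].

## 6 Conclusion

Averaging stale models lets FedAsync find global optima in polynomial time on a family of objectives with spurious minima, where the usual baselines need exponential time. It remains open to determine the optimal exponents, and whether adaptive mixing weights can replace the narrow staleness window.

# Appendix

## A Proofs

We use two facts about the order.

First, let $\mathcal V$ be the set of vectors $v$ with $\langle v,e\rangle=1$ and $\langle v,\cdot\rangle\ge0$ on $\mathcal C$. By the separation theorem, $x\preceq y$ if and only if $\langle v,x\rangle\le\langle v,y\rangle$ for all $v\in\mathcal V$. Also $|\langle v,x\rangle|\le\|x\|_e$ for $v\in\mathcal V$.

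Second, $-w\preceq u\preceq w$ implies $\langle w-u,w+u\rangle\ge0$. Therefore

$$-w\preceq u\preceq w\ \Longrightarrow\ \|u\|\le\|w\|,\qquad\text{and in particular}\quad\|x\|\le D\|x\|_e. \tag{2}$$

### A.1 Proof of Theorem 1

Divide the losses and $\rho$ by $L$, and multiply $\gamma$ by $L$. The iterates are unchanged, so we may assume $L=1$. Put

$$S(x)=x-\nabla F(x),\qquad P(x)=x-\eta\nabla F(x)=(1-\eta)x+\eta S(x).$$

On $B_{1+\beta}$, both maps preserve the order and are $2$-Lipschitz in $\|\cdot\|_e$.

**Lemma 1 (A path through a nearly optimal point).** *Let $W=8/\epsilon$. There is a $C^2$ path $\varphi:[0,W]\to B_1$ with*

$$\varphi(0)=\varphi(W)=e,\qquad\varphi''=\nabla F(\varphi)-\epsilon e,\qquad\|\varphi'\|_e\le3.$$

*Moreover, some point $y^+=\varphi(s^*)$ satisfies $F(y^+)\le F^*+3\epsilon D^2$.*

*Proof.* Let $F_\epsilon(x)=F(x)-\epsilon\langle e,x\rangle$. Minimize

$$\mathcal E(\varphi)=\int_0^W\Big(\tfrac12\|\varphi'\|^2+F_\epsilon(\varphi)\Big)ds$$

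over $B_1$-valued paths with square-integrable derivative and both endpoints at $e$. A minimizer $\varphi$ exists by the direct method, since $B_1$ is compact.

We show that the constraint contributes nothing to the Euler–Lagrange equation. For $x\in B_1$, Assumption 1 gives

$$-(1-\beta)e\preceq S(-e)\preceq S(x)\preceq S(e)\preceq(1-\beta)e.$$

As $\epsilon\le\beta$, we get $S(x)+\epsilon e\in B_1$. Let $\tilde\varphi$ solve the linear problem

$$-\tilde\varphi''+\tilde\varphi=S(\varphi)+\epsilon e,\qquad\tilde\varphi(0)=\tilde\varphi(W)=e.$$

For $v\in\mathcal V$, neither of $\pm\langle v,\tilde\varphi\rangle$ can have an interior maximum above $1$. So $\tilde\varphi$ is $B_1$-valued, and $\chi=\tilde\varphi-\varphi$ is a feasible direction. The derivative of $\mathcal E$ in that direction is

$$\int_0^W\big(\langle\varphi',\chi'\rangle+\langle\varphi-S(\varphi)-\epsilon e,\chi\rangle\big)ds=-\int_0^W\big(\|\chi'\|^2+\|\chi\|^2\big)ds.$$

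It must be nonnegative, so $\chi=0$. This proves the differential equation.

It follows that $\|\varphi''\|_e\le2$. Taylor's formula on a unit interval, together with $\|\varphi\|_e\le1$, gives $\|\varphi'\|_e\le3$.

Let $x^*$ minimize $F$ on $B_1$. Consider the path that moves linearly from $e$ to $x^*$ in unit time, stays there, and returns in unit time. By (2), $\|e-x^*\|\le2D$ and $\|\nabla F_\epsilon\|\le2D$. Each of the two ramps therefore has kinetic energy at most $2D^2$, and potential energy at most $F_\epsilon(x^*)+2D^2$. Thus

$$\mathcal E(\varphi)\le WF_\epsilon(x^*)+8D^2.$$

Hence $F_\epsilon(\varphi(s^*))\le F_\epsilon(x^*)+\epsilon D^2$ for some $s^*$. Removing the linear term costs at most $2\epsilon D^2$. ∎

**Lemma 2 (Sliding the path).** *For each integer $t^*\ge T_0$, there is a deterministic sequence $U_t^+\in B_1$ such that $U^+_{t^*}=y^+$, $x_t\preceq U_t^+$ for $t\le0$, and*

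$$(1-\alpha)U^+_{t-1}+\alpha P(U^+_{\tau(t)})\ \preceq\ U^+_t-\tfrac12\alpha\eta\epsilon\,e\qquad(t\ge1). \tag{3}$$

*There are also a point $y^-\in B_1$, independent of $t^*$ and with $F(y^-)\le F^*+3\epsilon D^2$, and a sequence $U^-_t\in B_1$ such that $U^-_{t^*}=y^-$, $x_t\succeq U^-_t$ for $t\le0$, and*

$$(1-\alpha)U^-_{t-1}+\alpha P(U^-_{\tau(t)})\ \succeq\ U^-_t+\tfrac12\alpha\eta\epsilon\,e\qquad(t\ge1).$$

*Proof.* Define

$$\Delta=\sqrt{\frac{2\eta}{1-\alpha}},\qquad\nu=\alpha\Delta,\qquad\ell_0=K+\frac{1-\alpha}\alpha,\qquad\bar\omega=\frac{\eta\epsilon}{24}=\frac{\epsilon^3}{13824}.$$

The hypotheses of the theorem give

$$\frac\epsilon{17}\le\Delta\le\frac\epsilon{12},\qquad\nu K\ge2W,\qquad K+J\le\ell_0\le1.01K,\qquad\nu J\le\bar\omega. \tag{4}$$

*Choice of the period.* Let $t_0=-K$ and $t'=t^*-t_0-s^*/\nu$. Since $s^*/\nu\le K/2$, we have $t'\ge T_0\ge\ell_0$. Put

$$k=\lfloor t'/\ell_0\rfloor,\qquad\ell=t'/k,\qquad\omega=\nu(\ell-\ell_0).$$

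Then $k\ge T_0/(2\ell_0)$, so

$$0\le\omega\le\frac{\nu\ell_0}k\le\frac{2\nu\ell_0^2}{T_0}\le\frac{2(1.01)^2}{12\cdot2400}\,\epsilon^3\le\bar\omega .$$

Let $\psi$ be the $\nu\ell$-periodic function that equals $\varphi$ on $[0,W]$ and $e$ on $[W,\nu\ell]$. It is $3$-Lipschitz in $\|\cdot\|_e$. Set

$$U^+_t=\psi(\nu(t-t_0)).$$

Since $\nu(t^*-t_0)=s^*+k\nu\ell$, we have $U^+_{t^*}=y^+$.

*Initial values.* For $t\le-K/2$, we have $x_t=-e\preceq U_t^+$. For $-K/2<t\le0$, the argument $\nu(t-t_0)$ lies in $[W,\nu\ell]$, so $U_t^+=e=x_t$.

*The inequality (3).* Fix $v\in\mathcal V$. In the sense of distributions on $\mathbb R$,

$$\langle v,\psi\rangle''\le\langle v,\nabla F(\psi)\rangle-\epsilon. \tag{5}$$

On $(0,W)$, this is Lemma 1. Where $\psi$ is constant, it follows from $\nabla F(e)\succeq\epsilon e$. At the junctions, $\langle v,\psi\rangle$ attains its maximum value $1$, so its derivative can only jump downward.

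Let $s=\nu(t-t_0)$, $s_0=s-\alpha\Delta$ and $s_1=s+(1-\alpha)\Delta$. Then $s=(1-\alpha)s_0+\alpha s_1$. On $[s_0,s_1]$, the right side of (5) is at most

$$c=\langle v,\nabla F(\psi(s_1))\rangle-\epsilon+3\Delta.$$

So $u\mapsto\langle v,\psi(u)\rangle-cu^2/2$ is concave on this interval, and

$$\langle v,(1-\alpha)\psi(s_0)+\alpha\psi(s_1)-\psi(s)\rangle\le\tfrac12\alpha(1-\alpha)\Delta^2c=\alpha\eta c.$$

Since $3\Delta\le\epsilon/4$ and $v$ is arbitrary,

$$(1-\alpha)\psi(s_0)+\alpha P(\psi(s_1))\preceq\psi(s)-\tfrac34\alpha\eta\epsilon\,e. \tag{6}$$

Here $\psi(s)=U_t^+$ and $\psi(s_0)=U^+_{t-1}$. Write $t-\tau=K+j$ with $0\le j\le J$. By periodicity,

$$U^+_\tau=\psi\big(s-\nu(K+j)+\nu\ell\big)=\psi(s_1+\omega-\nu j).$$

As $|\omega-\nu j|\le\bar\omega$, we obtain

$$\|P(U^+_\tau)-P(\psi(s_1))\|_e\le6\bar\omega=\eta\epsilon/4.$$

Together with (6), this proves (3).

*The lower sequence.* The function $x\mapsto F(-x)$ also satisfies Assumption 1. Apply Lemma 1 and the construction above to it, now with $t_0=-K/2$. We still have $t'\ge T_0$.

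The reflected initial models $-x_t$ equal $e$ only for $-K-J<t\le-K/2$. For these $t$, (4) gives $\nu(t-t_0)\in[W-\nu\ell,0]$, where $\psi=e$. So the constructed sequence dominates $-x_t$ for all $t\le0$. Its negative is $U^-_t$, and the negative of the point from Lemma 1 is $y^-$. ∎

**The noise.** Let $\zeta=\epsilon/5$, and let $\mathcal F_t$ be generated by the tasks applied in epochs $1,\dots,t$. Suppose that $x_\tau\in B_{1+\zeta}$, where $\tau=\tau(t)$. Unrolling the local recursion gives

$$x_{\tau,h}-x_\tau=-\gamma\sum_{j=1}^h(1-\gamma\rho)^{h-j}g(x_{\tau,j-1};z_j).$$

By induction on $h$, we have $\|x_{\tau,h}-x_\tau\|_e\le\eta$, and all local models lie in $B_{1+\beta}$.

Given the device $i$ and the earlier samples, the $j$th estimate has mean $\nabla F_i(x_{\tau,j-1})$. This is within $\eta$ of $\nabla F_i(x_\tau)$ in the norm $\|\cdot\|_e$. Averaging over $i$ yields

$$x_{new}=P(x_\tau)+b_t+\xi_t,\qquad\|b_t\|_e\le\eta^2,\qquad\xi_t=x_{new}-\mathbb E[x_{new}\mid\mathcal F_{t-1}]. \tag{7}$$

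If $x_\tau\notin B_{1+\zeta}$, set $\xi_t=0$. Define $N_t=0$ for $t\le0$, and

$$N_t=(1-\alpha)N_{t-1}+\alpha\big((1-\eta)N_{\tau(t)}+\xi_t\big).$$

**Lemma 3.** *With probability at least $1-mT\exp(-2/\alpha)$, we have $\|N_t\|_e\le\zeta$ for all $t\le T$.*

*Proof.* Write $N_t=\sum_{j\le t}w_{tj}\xi_j$, where the weights are deterministic. Induction on $t$ gives $0\le w_{tj}\le\alpha$ and $\sum_jw_{tj}\le1/\eta$. Hence $\sum_jw_{tj}^2\le\alpha/\eta$.

Let $v$ lie in the unit ball of the norm dual to $\|\cdot\|_e$. Given $\mathcal F_{j-1}$, the variable $\langle v,\xi_j\rangle$ is centered and lies in an interval of length $2\eta$. The Azuma–Hoeffding inequality gives

$$\Pr\big(\langle v,N_t\rangle>\zeta/2\big)\le\exp\Big(-\frac{\zeta^2}{8\alpha\eta}\Big)\le\exp(-2/\alpha).$$

There are at most $m$ such vectors $v$ for which $\|x\|_e\le2\max_v\langle v,x\rangle$ holds for every $x$. For the coordinatewise order, take the functionals $\pm x_k/e_k$. In general, take a $\frac12$-net of the dual ball, which needs at most $5^d$ points. A union bound over $v$ and $t$ completes the proof. ∎

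**The comparison.** Work on the event of Lemma 3, which does not depend on $t^*$. Fix $t^*\in[T_0,T]$ and take $U^\pm$ from Lemma 2. We claim that

$$U_t^-+N_t\preceq x_t\preceq U_t^++N_t\qquad(t\le T). \tag{8}$$

This holds for $t\le0$. Suppose it holds before epoch $t$. Then $x_\tau\in B_{1+\zeta}$ and $x_\tau\preceq U^+_\tau+\zeta e$. By cooperativity,

$$S(x_\tau)\preceq S(U_\tau^++\zeta e)\preceq S(U^+_\tau)+2\zeta e.$$

Using (7), the identity $P(x)=(1-\eta)x+\eta S(x)$ and the bound $x_\tau\preceq U_\tau^++N_\tau$, we get

$$x_{new}\preceq P(U_\tau^+)+(1-\eta)N_\tau+\xi_t+\eta(2\zeta+\eta)e.$$

Mix this with $x_{t-1}\preceq U^+_{t-1}+N_{t-1}$ and apply (3). Since $2\zeta+\eta\le\epsilon/2$,

$$x_t\preceq U_t^++N_t+\alpha\eta\big(2\zeta+\eta-\tfrac\epsilon2\big)e\preceq U_t^++N_t.$$

The lower bound is symmetric, so (8) holds.

At $t=t^*$, (8) gives $y^--\zeta e\preceq x_{t^*}\preceq y^++\zeta e$. If all estimates equal $\nabla F$, then $N_t=0$ and the event of Lemma 3 is sure. ∎

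### A.2 Proof of Corollary 1

Normalize $L=1$, and write $F^\lambda=F+\lambda\langle e,\cdot\rangle$. For $0\le\lambda\le\theta\le\beta/2$, the penalized losses satisfy Assumption 1 with constants $2$ and $\beta/4$. Also $\epsilon=\theta^3\le\beta/4$. Theorem 1 therefore gives points $y^\pm$ that are $6\theta^3D^2$-optimal for $F^\lambda$.

The function $G(\lambda)=\min_{B_1}F^\lambda$ is concave on $\mathbb R$, with slopes in $[-D^2,D^2]$. Hence

$$Z(\lambda)=2G(\lambda)-G(\lambda-\theta^2)-G(\lambda+\theta^2)$$

is nonnegative. Its integral over $\mathbb R$ is $\theta^4$ times the total decrease of the slope, so it is at most $2\theta^4D^2$. Thus $\mathbb EZ\le2\theta^3D^2$.

By the definition of $G$,

$$G(\lambda-\theta^2)\le F^\lambda(y^+)-\theta^2\langle e,y^+\rangle,\qquad G(\lambda+\theta^2)\le F^\lambda(y^-)+\theta^2\langle e,y^-\rangle.$$

Adding these inequalities gives

$$\langle e,y^+-y^-\rangle\le Z/\theta^2+12\theta D^2.$$

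On the event of Theorem 1, the vector $u=x_T-y^-+\epsilon e$ satisfies $0\preceq u\preceq y^+-y^-+2\epsilon e$. Since $\nabla F\preceq e$ on $B_{1+\beta}$ and vectors in $\mathcal C$ have nonnegative inner products,

$$F(x_T)\le F(y^--\epsilon e)+\langle e,u\rangle\le F(y^-)+3\epsilon D^2+\langle e,y^+-y^-\rangle.$$

Finally, $F(y^-)\le F^*+(2\theta+6\theta^3)D^2$. So on this event, $F(x_T)-F^*$ is bounded by a nonnegative function of $\lambda$ whose mean is at most $(16\theta+9\theta^3)D^2\le20\theta D^2$. Markov's inequality completes the proof. ∎

### A.3 Proof of Corollary 2

The growth condition gives $\|y^\pm-x^*\|\le D\sqrt{6\epsilon L/\mu}$. By (2),

$$\|x_t-y^-+\epsilon e\|\le\|y^+-y^-+2\epsilon e\|.$$

The triangle inequality now gives $d_t:=\|x_t-x^*\|\le r$.

Under the additional hypotheses, this holds for all $t\ge T_0$, and $\nabla F(x^*)=0$. The Hessian exists almost everywhere. Its eigenvalues are at most $L$, because its operator norm for $\|\cdot\|_e$ is at most $L$. So a gradient step in the ball contracts the distance to $x^*$ by the factor $1-\eta\mu$. For $t>T_0+2K$,

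$$d_t\le(1-\alpha)d_{t-1}+\alpha(1-\eta\mu)d_{\tau(t)}.$$

Put $c=\eta\mu/(4K)$. Since $\alpha K\ge2$,

$$(1-\alpha)\exp(c)+\alpha(1-\eta\mu)\exp(2Kc)\le1+2c-\alpha\eta\mu/4\le1.$$

The claimed bound is immediate for $T_0\le t\le T_0+2K$. It follows for later $t$ by induction, using $t-\tau\le2K$. ∎

### A.4 Proof of Corollary 3

(a) Nondecreasing changes of individual coordinates preserve submodularity, and so does adding a separable function. Thus $F$ is submodular.

We have $|\sigma'|\le\pi$, and $\sigma'$ is $\pi^2$-Lipschitz. On $B_2$, the estimates obtained by the chain rule are therefore bounded by $3\Lambda$. The gradient $\nabla F_i$ has Lipschitz constant at most $(\pi^2/4+\pi^2/2+2)\Lambda\le10\Lambda$. At the corners, $\nabla F(\pm e)=\pm\Lambda e$.

Finally, $p$ maps $[-\frac12,\frac12]^d$, where the penalty vanishes, onto $[0,1]^d$. So $F^*=\min\Phi$. Since the penalty is nonnegative, $\Phi(p(x))\le F(x)$.

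(b) Write $\tilde f_i(S)=f_i(S)+|S|/(2d)$, and let $\tilde f$ be the average of these functions. The minimizers of $f$ are closed under intersection. Hence the smallest one, $S^*$, is the unique minimizer of $\tilde f$, and every other set is worse by at least $1/(2d)$.

Let $S_p$ contain each $k$ independently with probability $p_k$. The multilinear extension is $\Phi_i(p)=\mathbb E\tilde f_i(S_p)$. The difference $\tilde f_i(S_p\cup\{k\})-\tilde f_i(S_p\setminus\{k\})$ is an unbiased estimate of $\partial_k\Phi_i$, bounded by $3M$. The second derivatives of $\Phi_i$ are bounded by $4M$, and those of $\Phi$ are nonpositive. So part (a) applies with $\Lambda=4Md$.

Moreover,

$$\Phi(p)-\min\Phi\ge\frac{\Pr(S_p\ne S^*)}{2d}\ge\frac{\|p-\mathbf 1_{S^*}\|_\infty}{2d}.$$

Since $3\epsilon LD^2=120\epsilon Md^2\le1/(8d)$, we get $\|p(y^\pm)-\mathbf 1_{S^*}\|_\infty\le\frac14$. Thus $y_k^\pm\ge\frac16$ for $k\in S^*$, and $y^\pm_k\le-\frac16$ otherwise. As $\epsilon<\frac16$, the coordinates of $x_t$ have the same signs. ∎

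### A.5 Proof of Theorem 2

Write $\bar\sigma(x)=\frac1q\sum_k\sigma(x_k)$. Then

$$\partial_k\Gamma_q(x)=x_k-8\big(\bar\sigma(x)-\tfrac34\big)_+\sigma'(x_k).$$

This is nonincreasing in every $x_l$ with $l\ne k$. On $[-2,2]^q$, it is bounded by $2+2\pi<9$, and its Lipschitz constant in the maximum norm is at most $1+10\pi^2<100$. It equals $\pm1$ at the two corners. These properties are preserved under $x\mapsto-x$, so $F^s$ satisfies Assumption 1.

Corollary 1 now gives the upper bound, with $\delta=0.05$, a small absolute constant $\theta$, and $1/\alpha=O(\log d)$.

For the lower bound, fix one run. Call block $j$ *unlucky* if at least half the coordinates of $s_jz_0^j$ are nonpositive. Blocks are unlucky independently, each with probability at least $\frac12$. By Hoeffding's inequality, at least $q/4$ blocks are unlucky, except with probability $\exp(-q/8)$.

Let $\hat z_t$ be the run with the same noise and with $\nabla F(z)$ replaced by $z$. By induction,

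$$\hat z_t=c_tz_0+\hat b_t+\hat w_t,$$

where $c_t\ge0$ and $\hat b_t$ are deterministic, $\|\hat b_t\|_\infty\le\frac1{32}$, and $\hat w_t$ has independent symmetric coordinates.

Condition on $s$. The function $\sigma$ is odd, nondecreasing, $\pi$-Lipschitz and bounded by $1$. So every unlucky block satisfies

$$\mathbb E\,\bar\sigma(s_j\hat z_t^j)\le\tfrac12+\tfrac\pi{32}\le\tfrac58.$$

Hoeffding's inequality gives $\Pr\big(\bar\sigma(s_j\hat z^j_t)>\frac34\big)\le\exp(-q/128)$.

Take a union bound over all runs, models and unlucky blocks. Outside an event of probability $T(1+q)\exp(-q/128)$, every run has at least $q/4$ unlucky blocks, and these satisfy $\bar\sigma(s_j\hat z_t^j)\le\frac34$ throughout.

In that region, the true gradient of a block equals the block itself. So $z_t^j=\hat z_t^j$ for unlucky blocks, by induction on $t$. Each such block has value at least $0$, while its minimum is at most $-q/8$. Every block has value at least its minimum over $[-1,1]^q$, because clipping to that cube does not increase $\Gamma_q$. Hence every model has error at least $(q/4)(q/8)=d/32$. ∎

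### A.6 Proof of Theorem 3

Assumption 1 follows from the bounds in Section A.5 with $q=1$.

Let $u_t$ solve $u_t=(1-\alpha)u_{t-1}+\alpha u_{t-K}$, with the same initial values as $x_t$. Then $|u_t|\le1$, and $u_t$ does not depend on $F$. Define

$$Q_t=\frac{1-\alpha}\alpha u_t^2+\sum_{j=0}^{K-1}u_{t-j}^2 .$$

We have $Q_0\le K+1/\alpha$. Expanding the square gives

$$Q_{t-1}-Q_t=\frac{1-\alpha}{\alpha^2}(u_t-u_{t-1})^2 .$$

Let $R=\lceil200(1+\alpha K)^2\rceil$, and split the first $RK$ epochs into $R$ rounds of length $K$. In some round,

$$\sum_t(u_t-u_{t-1})^2\le\frac{2\alpha^2(K+1/\alpha)}R.$$

By the Cauchy–Schwarz inequality, the values of $u_t$ in that round differ by at most $\sqrt{2\alpha K(1+\alpha K)/R}\le0.1$. So they are all at most $0.1$, or all at least $-0.1$. By symmetry, assume the first case and take $F(x)=\kappa\Gamma_1(x)$.

We have $|F'|\le9\kappa$ on $[-2,2]$. Induction on $t\le RK$ gives

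$$|x_t-u_t|\le9\gamma\kappa\lceil t/K\rceil\le9\kappa R\le0.1.$$

Thus $K$ consecutive global models are at most $0.2$.

On $(-\infty,\frac14]$ we have $\sigma<\frac34$, so $F(x)=\kappa x^2/2$ there. Both the gradient step and the mixing step preserve this half-line. All later models therefore satisfy $F(x_t)\ge0\ge F^*+\kappa/8$. ∎
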